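\documentclass[10pt,a4paper]{amsart}
\usepackage[vmargin=90pt,hmargin=65pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hs}{\mathcal{H}^{s}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\setcounter{tocdepth}{1}
\title{Optimal Monte Carlo computation of quantiles without a level set assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the computation of the $\alpha$-quantile of $f(X)$ from $N$ calls to $f$. The variable $X$ has a known density on $[0,1]^d$, bounded above and below, and $f$ belongs to a H\"older ball of order $s$. Nothing is assumed about the level sets of $f$ or the law of $f(X)$. We determine the order of the smallest error attainable by randomized algorithms, for every $s$ and $d$, uniformly in $\alpha$, and with no logarithmic gap. For fixed $\alpha$ it is $N^{-s(d+1)/(2d)}$ when $s\le1$, $N^{-(s+d)/(2d)}$ when $1\le s\le d$, and $N^{-s/d}$ when $s\ge d$. The deterministic order is always $N^{-s/d}$, so randomization helps exactly when $d\ge2$ and $s<d$. The optimal algorithm needs neither $s$ nor the H\"older constant, only an upper bound on $s$. Its analysis rests on isoperimetry and on the Yomdin--Gromov parametrization of semialgebraic sets.
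\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $X$ be a random variable in $\Omega:=[0,1]^d$ with known law $\mu$, and let $f:\Omega\to\R$ be a function that is expensive to evaluate. For $\alpha\in(0,1)$, we want to compute
\begin{align*}
q_\alpha(f,X):=\inf\{t\in\R,\ F(t)\ge\alpha\},\qquad F(t):=\mu(f\le t).
\end{align*}
We work under two assumptions.
\begin{enumerate}
\item[(H1)] $\mu$ has a Borel density $\rho$ with $0<\rho_-\le\rho\le\rho_+<\infty$ on $\Omega$.
\item[(H2)] $f$ belongs to the H\"older ball $\Hs(L)$ for some $s,L>0$. With $k_s:=\lceil s\rceil-1$, this means that the partial derivatives of $f$ of order at most $k_s$ are bounded by $L$, and that those of order $k_s$ are $(s-k_s)$-H\"older with constant $L$.
\end{enumerate}
In particular, $f(X)$ may have atoms and $f$ may be almost flat at the level of the quantile. An algorithm calls $f$ at no more than $N$ points. Each point, and the output $\hat q$, is a Borel function of the previous answers and of a random seed. Only calls to $f$ are counted. Let $e_N^{\rm ran}$ be the infimum over all algorithms of $\sup_{f\in\Hs(L)}\E|\hat q-q_\alpha(f,X)|$, and let $e_N^{\rm det}$ be the same infimum over algorithms without a seed. We set
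\begin{align*}
\theta:=\min(s,1),\qquad\bar\alpha:=\min(\alpha,1-\alpha),\qquad D:=\bar\alpha^{1-\frac1d}.
\end{align*}
Our main result (Theorem \ref{th:main} with Propositions \ref{prop:ran} and \ref{prop:det}) is that
\begin{align}\label{eq:main}
e_N^{\rm ran}\asymp L\,\mathcal R_N,\qquad \mathcal R_N:=\min\Big\{N^{-\frac sd},\ N^{-\frac s{2d}}(ND)^{-\frac\theta2}\Big\},\qquad\text{while}\quad e_N^{\rm det}\asymp LN^{-\frac sd}.
\end{align}
This holds for all $N\ge1$ and all $\alpha\in(0,1)$, with constants depending only on $d,s,\rho_-,\rho_+$. The deterministic order is elementary and is given for comparison. For fixed $\alpha$, the next table compares the exponents of $1/N$ in the randomized setting with the classical ones for integration \cite{Bakhvalov} and optimization \cite{Novak}.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|ccc}
 & $s\le1$ & $1\le s\le d$ & $s\ge d$\\\hline
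mean of $f(X)$ & $\frac12+\frac sd$ & $\frac12+\frac sd$ & $\frac12+\frac sd$\\
quantile of $f(X)$ & $\frac s2+\frac s{2d}$ & $\frac12+\frac s{2d}$ & $\frac sd$\\
maximum of $f$ & $\frac sd$ & $\frac sd$ & $\frac sd$
\end{tabular}
\end{center}
Formula \eqref{eq:main} also covers extreme quantiles. For $d\ge2$, randomization improves the order if and only if $\bar\alpha\gg N^{-(d-\max(s,1))/(d-1)}$. Below this threshold a quantile is as hard to compute as a maximum.

Our starting point is the work of Gu and Rey \cite{GR}, which builds on \cite{CDPW,BCGM}. They consider a Lipschitz function satisfying the level set assumption
\begin{align}\label{eq:level}
\lambda\big(|f-q_\alpha(f,X)|\le r\big)\le Mr\qquad\text{for all }r>0,
\end{align}
where $\lambda$ is the Lebesgue measure, and they allow any law for $X$. They show that the optimal deterministic rate is $N^{-1/(d-1)}$ for $d\ge2$, and is exponential for $d=1$. They set these rates against the rate $N^{-1/2}$ of plain Monte Carlo, to which their lower bounds do not apply. This leaves two questions: what can the best Monte Carlo method achieve, and what is possible without \eqref{eq:level}, which cannot be checked on a black box? By \eqref{eq:main}, the optimal rate for Lipschitz functions is $N^{-(d+1)/(2d)}$. For $d\ge3$ this is faster than the rate of \cite{GR}, although \eqref{eq:level} has been dropped. Some condition such as (H1) is needed for any gain (Remark \ref{rem:connected}).

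Other fast methods rely on the regularity of the law of $f(X)$. Cannamela, Garnier and Iooss \cite{CGI} use a surrogate of $f$ to decide where to sample. Under such regularity, and for a fixed $f$, Kohler, Krzy\.zak and Walk \cite{KKW} obtain $N^{-1/2-s/(2d)}\log^{3+s/2}N$ for $s\le d$, and Kohler, Krzy\.zak, Tent and Walk \cite{KKTW} reach $N^{-1}\log^{3/2}N$ for sufficiently smooth $f$. Our result shows that for $1\le s\le d$ the exponent of \cite{KKW} is attainable uniformly over $\Hs(L)$, with no logarithm and no assumption on $f(X)$, and that it is then optimal. For $s<1$ it is not attainable uniformly. He and Wang \cite{HW2} prove the rate $N^{-1/d}$ for quasi-Monte Carlo quantiles of Lipschitz functions when $f(X)$ has a positive continuous density at the quantile. Go\'cwin \cite{Gocwin} treats a different problem, in which the oracle returns the density. We know of no earlier sharp randomized rate for a quantile over a whole H\"older ball.

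Our approach is as follows. A stratified estimator of $F(t)$ has variance of order $N^{-1-1/d}$ when $\{f\le t\}$ has a regular boundary, as is well known (see \cite{HW1} for scrambled nets). Here that boundary may be arbitrarily large. However, a large boundary also makes $F$ steep at $t$, and then a large error on $F$ moves the quantile very little. Isoperimetry turns this compensation into an inequality. For $s>1$ we must sample in a thin band around a level set of a polynomial surrogate, and such a band can have narrow necks and cusps. The main step (Proposition \ref{prop:rule}) is an unbiased quadrature rule with a bounded number of nodes, for which the compensation holds uniformly over all these bands. It is related in spirit to Poincar\'e inequalities on definable families \cite{VV}, which we do not use. The constants of this rule are large, and we make no claim about its practical efficiency.

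Section \ref{sec:lip} treats Lipschitz functions with a simple algorithm and an explicit constant (Theorem \ref{th:lip}). Section \ref{sec:gen} gives the general algorithm and the upper bounds in \eqref{eq:main}. Section \ref{sec:opt} gives the lower bounds.

Throughout, we write $q:=q_\alpha(f,X)$ and $I:=(0,1)$. When $1/h$ is a positive integer, the \emph{cells} of mesh $h$ are the $n:=h^{-d}$ open cubes $Q=x_Q+hI^d$ of the regular grid of $\Omega$.

\section{Computation of quantile of a Lipschitz function}\label{sec:lip}

In this section $X$ is uniform on $\Omega$, and $f$ is $L$-Lipschitz for the Euclidean norm. The general case does not depend on this section, but the mechanism is easiest to see here.

\subsection{Preliminaries}
We use Hadwiger's inequality \cite{Hadwiger} (see also \cite{ABBF}): the perimeter of a Borel set $A\subset I^d$ relative to $I^d$ is at least $4\lambda(A)(1-\lambda(A))$.

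\begin{lem}\label{lem:cheeger}
Let $Q$ be a cell of mesh $h$ and let $F_Q(t):=h^{-d}\lambda(Q\cap\{f\le t\})$. For almost every $t$,
\begin{align*}
F_Q(t)(1-F_Q(t))\le\tfrac14Lh\,F_Q'(t).
\end{align*}
\end{lem}

\begin{proof}
Let $P(t)$ be the perimeter of $\{f\le t\}$ relative to $Q$. By scaling, $P\ge4h^{d-1}F_Q(1-F_Q)$. For $t<t'$, the coarea formula \cite{EG} gives
\begin{align*}
\int_t^{t'}P=\int_{Q\cap\{t<f\le t'\}}|\nabla f|\le Lh^d\big(F_Q(t')-F_Q(t)\big).
\end{align*}
Hence $P\le Lh^dF_Q'$ almost everywhere.
\end{proof}

\subsection{Algorithm and main result}

\begin{algo}\label{algo:lip}\quad\\
\textbf{Fix} $N=h^{-d}$, where $1/h$ is an integer.\\
\textbf{Draw} independently one uniform point $X_Q$ in each cell $Q$, and compute $f(X_Q)$.\\
\textbf{Return} the $\lceil\alpha N\rceil$-th smallest of these values, denoted $\hat q$.
\end{algo}

\begin{theorem}\label{th:lip}
If $N^{-1-1/d}\le\alpha(1-\alpha)$, then
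\begin{align*}
\E|\hat q-q|\le\frac{L}{\sqrt{\alpha(1-\alpha)}}\,N^{-\frac12-\frac1{2d}}.
\end{align*}
\end{theorem}

\subsection{Proof of convergence of the algorithm}
Let $\hat F(t):=N^{-1}\sum_Q\one_{f(X_Q)\le t}$, so that $\E\hat F=F$, and let $x:=N^{-1-1/d}$. We apply Lemma \ref{lem:cheeger} to each cell and then to the whole cube. For almost every $t$ we get
\begin{align*}
\Var\hat F(t)=\frac1{N^2}\sum_QF_Q(t)(1-F_Q(t))\le v(t):=\frac{Lx}4F'(t),\qquad v(t)\ge xF(t)(1-F(t)).
\end{align*}
Call $t$ \emph{misclassified} if exactly one of the inequalities $\hat F(t)<\alpha$ and $F(t)<\alpha$ holds. The set of misclassified $t$ has length $|\hat q-q|$. If $F(t)\in\{0,1\}$, then almost surely $t$ is not misclassified. For almost every other $t$, Cantelli's inequality bounds the probability of misclassification by
\begin{align*}
\frac{v(t)}{v(t)+(F(t)-\alpha)^2}\le\frac{Lx}{4}\,\frac{F'(t)}{xF(t)(1-F(t))+(F(t)-\alpha)^2}.
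\end{align*}
Since $F$ is nondecreasing, integration in $t$ gives
\begin{align*}
\E|\hat q-q|\le\frac{Lx}4\int_\R\frac{du}{xu(1-u)+(u-\alpha)^2}=\frac{\pi Lx}{2\sqrt{4x\alpha(1-\alpha)-x^2}}\le\frac{\pi}{2\sqrt3}\,L\sqrt{\frac{x}{\alpha(1-\alpha)}}.
\end{align*}
As $\pi<2\sqrt3$, Theorem \ref{th:lip} follows.\qed

\begin{remark}
Suppose that $d\ge2$, that $L$ is known and that \eqref{eq:level} holds. The first algorithm of \cite{GR} reaches the mesh $h=3^{-k}$ with $O(h^{1-d})$ calls, and keeps $O(h^{1-d})$ cells. Let $J\ni q$ be the intersection of the intervals it has produced. On each discarded cell, $f$ is known to lie entirely above or entirely below $J$. So the projection on $J$ of the output of Algorithm \ref{algo:lip} with mesh $h$ can be computed by sampling the kept cells only. With $N\asymp h^{1-d}$ calls, we keep the certified interval of \cite{GR} and obtain a mean error $O(h^{(d+1)/2})=O(N^{-\frac12-\frac1{d-1}})$.
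\end{remark}

\section{Computation of quantile with unknown smoothness}\label{sec:gen}

We now assume (H1) and (H2), and fix an integer $p\ge1$ with $s\le p+1$. The algorithm uses $p$, but neither $s$ nor $L$. Unless stated otherwise, the positive constants $c,C$ depend only on $d,p,s,\rho_-,\rho_+$ and may change from line to line.

\subsection{Preliminaries}
Let $\Pi$ be the tensor product Lagrange interpolation operator, of degree $p$ in each variable, on a fixed grid of $(p+1)^d$ points of $I^d$. For a cell $Q$, set $f_Q(y):=f(x_Q+hy)$ and $P_Q:=\Pi f_Q$. The \emph{surrogate} is defined almost everywhere by $\tilde f(x_Q+hy):=P_Q(y)$.

\begin{lem}\label{lem:interp}
There is a constant $C_0$ such that, with $\delta:=C_0Lh^s$, the function $e_Q:=f_Q-P_Q$ satisfies $|e_Q(y)|\le\delta$ and $|e_Q(y)-e_Q(y')|\le\delta|y-y'|^\theta$ on $I^d$.
\end{lem}

\begin{proof}
Let $g$ be $f_Q$ minus its Taylor polynomial of degree $k_s\le p$ at $0$. The supremum norm and the $\theta$-H\"older seminorm of $g$ are at most $CLh^s$. Moreover $e_Q=g-\Pi g$, and $\Pi$ is bounded from $C^0$ to $C^1$.
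\end{proof}

The next lemma shows that $F$ cannot be too flat near $q$. For $\Delta\ge0$, set
\begin{align*}
\ell(\Delta):=\lambda\{t\in\R,\ |F(t)-\alpha|\le\Delta\}.
\end{align*}

\begin{lem}\label{lem:iso}
If $0\le\Delta\le\bar\alpha/2$, then $\ell(\Delta)\le CL(\Delta/D)^\theta$.
\end{lem}

\begin{proof}
Take $t<t'$ in the set defining $\ell(\Delta)$. The sets $A:=\{f\le t\}$ and $A':=\{f>t'\}$ have Lebesgue measure at least $\bar\alpha/(2\rho_+)$. The rest of $\Omega$ has measure at most $2\Delta/\rho_-$. Since $|f(x)-f(y)|\le\sqrt dL|x-y|^\theta$, the distance between $A$ and $A'$ is at least $\varepsilon:=((t'-t)/(\sqrt dL))^{1/\theta}$.

The function $g:=\min(1,\operatorname{dist}(\cdot,A)/\varepsilon)$ equals $0$ on $A$ and $1$ on $A'$, so its gradient vanishes almost everywhere on $A\cup A'$. Its mean $\bar g$ is at distance at least $1/2$ from $0$ or from $1$. The Sobolev--Poincar\'e inequality on the cube (with the $L^\infty$ norm if $d=1$) gives
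\begin{align*}
cD\le\|g-\bar g\|_{L^{d/(d-1)}}\le C\|\nabla g\|_{L^1}\le C\Delta/\varepsilon .
\end{align*}
Thus $\varepsilon\le C\Delta/D$, which is the claim.
\end{proof}

We now turn to quadrature. A family of sets or maps indexed by finitely many real parameters is \emph{semialgebraic} if its total graph, parameters included, is semialgebraic. Until the end of this subsection, constants depend only on the families involved, and not on their members. We use three standard facts \cite[Chapters 3 and 6]{vdD}.
\begin{itemize}
\item The finite members of a semialgebraic family of sets have bounded cardinality.
\item In a semialgebraic family of functions on $I$, each member is monotone on each of a bounded number of intervals, whose endpoints are semialgebraic in the parameters.
\item In a semialgebraic family of nonempty sets, one can choose a point of each member semialgebraically.
\end{itemize}
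We also use the algebraic lemma of Yomdin and Gromov \cite{Yomdin,Gromov}, in its version for families \cite[Section 5]{PW}, \cite{BN}. Applied to the graph of $g$, it gives the following statement. If that graph has dimension less than $k$, then $E$ is null and no map is needed.

\begin{lem}[Yomdin--Gromov]\label{lem:YG}
Let $E\subset I^k$ and $g:E\to[-1,1]^l$ range over a semialgebraic family. There is a constant $K\ge1$ such that each $E$ is covered, up to a null set, by the images of at most $K$ maps $\phi:I^k\to E$ for which $\phi$ and $g\circ\phi$ are $C^1$ and $K$-Lipschitz. These maps depend semialgebraically on the parameters.
\end{lem}

Our rules integrate against a Borel function $m$, and their variance is measured with a semialgebraic weight $w$. The two are linked only by the inequality $m\le\sqrt w$. This condition is stable under changes of variables, as we show first, and under integration along a coordinate.

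\begin{lem}\label{lem:transfer}
Let $w:E\to[0,\infty)$ be bounded, with $E\subset I^k$. Let $\Phi_j:I^k\to E$ be at most $K$ maps, $C^1$ and $K$-Lipschitz, whose images cover $E$ up to a null set. Suppose that these data range over semialgebraic families, and set $w_j:=(w\circ\Phi_j)|\det\nabla\Phi_j|$. For every Borel function $m$ with $0\le m\le\sqrt w$, there are Borel functions $m_j$ with $0\le m_j\le C\sqrt{w_j}$ such that, for every bounded Borel $u\ge0$,
\begin{align*}
\sum_j\int_{I^k}(u\circ\Phi_j)\,m_j=\int_Eu\,m,\qquad\sum_j\int_{I^k}(u\circ\Phi_j)\,w_j\le C\int_Eu\,w .
\end{align*}
\end{lem}

\begin{proof}
Let $\nu(x)$ be the number of pairs $(j,y)$ with $\Phi_j(y)=x$. By the area formula \cite{EG},
\begin{align*}
\sum_j\int_{I^k}(g\circ\Phi_j)|\det\nabla\Phi_j|=\int_Eg\,\nu\qquad\text{for every Borel }g\ge0.
\end{align*}
Taking $g=1$ shows that $\nu$ is finite almost everywhere. Hence $1\le\nu\le C$ almost everywhere on $E$. Set $m_j:=((m/\nu)\circ\Phi_j)|\det\nabla\Phi_j|$. The two formulas follow, and $m_j\le K^{k/2}\sqrt{w_j}$ because $|\det\nabla\Phi_j|\le K^k$.
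\end{proof}

A \emph{rule for $m$} is a random linear form $\Lambda(u)=\sum_iW_iu(Y_i)$, with finitely many random nodes $Y_i$ and real random weights $W_i$, such that $\E\Lambda(u)=\int um$ for every bounded Borel $u$. A function $G:I^k\to\R$ is \emph{$(\eta,r)$-regular} if it is continuous and if $|G(y)-G(y')|\le r$ whenever $|y-y'|\le\eta$. Composing such a function with a $K$-Lipschitz map gives an $(\eta/K,r)$-regular function.

\begin{prop}\label{prop:rule}
Let $w$ range over a semialgebraic family of bounded functions from $I^k$ to $[0,\infty)$. For each $w$ and each Borel function $m$ with $0\le m\le\sqrt w$, there is a rule $\Lambda$ for $m$, with at most $C$ nodes, such that
\begin{align}\label{eq:rule}
\Var\Lambda(\one_{G\le t})\le\frac C\eta\int_{I^k}w\,\one_{|G-t|\le r}
\end{align}
for all $t\in\R$, $\eta\in(0,1]$, $r>0$ and all $(\eta,r)$-regular functions $G$.
\end{prop}

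\begin{proof}
Multiplying $w$ by a constant, we see that the statement also covers $m\le C\sqrt w$. We argue by induction on $k$. For $k=0$, the set $I^0$ is a point of unit mass and the rule is exact. Let $k\ge1$, and write points of $I^k$ as $(z,\tau)\in I^{k-1}\times I$.

\emph{Step 1: a monotone case.} Suppose that $w(z,\cdot)$ is nonincreasing for every $z$. Suppose also that there is a $C$-Lipschitz function $\sigma:I^{k-1}\to I$, semialgebraic in $z$ and in the parameters, such that
\begin{align}\label{eq:anchor}
\bar w(z):=\sigma(z)\,w(z,\sigma(z))\ge\tfrac12\sup_{\tau\in I}\tau\,w(z,\tau).
\end{align}
Then
\begin{align*}
\bar m(z):=\int_0^1m(z,\tau)\,d\tau\le\int_0^1\sqrt{2\bar w(z)/\tau}\,d\tau=\sqrt{8\bar w(z)}.
\end{align*}
By induction, there is a rule $\bar\Lambda$ for $\bar m$ on $I^{k-1}$ that satisfies \eqref{eq:rule} with the weight $\bar w$. Let $Z$ be uniform on $I^{k-1}$, let $V$ be uniform on $I$, and let $T$ have density $1/(2\sqrt\tau)$ on $I$. We take $\bar\Lambda,Z,V,T$ independent. With $S_v(z):=(z,v\sigma(z))$, define
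\begin{align*}
\Lambda(u):=\Xi(u)+\bar\Lambda(u\circ S_V),\qquad\Xi(u):=2\sqrt T\,m(Z,T)\big[u(Z,T)-u(S_V(Z))\big].
\end{align*}
This form has two more nodes than $\bar\Lambda$. Given $V$, its two terms are independent, with means $\int um-\int(u\circ S_V)\bar m$ and $\int(u\circ S_V)\bar m$. So $\E[\Lambda(u)\,|\,V]=\int um$. Therefore $\Lambda$ is a rule for $m$, and
\begin{align}\label{eq:split}
\Var\Lambda(u)\le\E\,\Xi(u)^2+\E\Var\big(\bar\Lambda(u\circ S_V)\,|\,V\big).
\end{align}
Now let $u=\one_{G\le t}$, and set $H(z):=\int_0^1w(z,\tau)\one_{|G(z,\tau)-t|\le r}\,d\tau$. We bound each term of \eqref{eq:split} by $C\eta^{-1}\int H$.

The maps $S_v$ are uniformly Lipschitz. By induction, the second term is therefore at most
\begin{align*}
\frac C\eta\int_{I^{k-1}}\bar w(z)\int_0^1\one_{|G(z,v\sigma(z))-t|\le r}\,dv\,dz
=\frac C\eta\int_{I^{k-1}}w(z,\sigma(z))\int_0^{\sigma(z)}\one_{|G(z,\tau)-t|\le r}\,d\tau\,dz.
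\end{align*}
This is at most $C\eta^{-1}\int H$, because $w(z,\cdot)$ is nonincreasing.

For the first term, suppose that $\Xi(u)\ne0$. By continuity, $G(Z,\tau_0)=t$ for some $\tau_0$ between $T$ and $V\sigma(Z)$. In particular $\tau_0\le\tau_1:=\max(T,\sigma(Z))$. The interval $(0,\tau_1)\cap[\tau_0-\eta,\tau_0+\eta]$ has length at least $\min(\eta,\tau_1)\ge\eta\tau_1$. On this interval, $|G(Z,\cdot)-t|\le r$ and $w(Z,\cdot)\ge w(Z,\tau_1)$. Hence $H(Z)\ge\eta\tau_1w(Z,\tau_1)$. Moreover $Tw(Z,T)\le2\tau_1w(Z,\tau_1)$: this is trivial if $\tau_1=T$, and follows from \eqref{eq:anchor} otherwise. We conclude that, in all cases,
\begin{align*}
\Xi(u)^2\le 8H(Z)/\eta,
\end{align*}
since $\Xi(u)^2\le4Tm(Z,T)^2\le4Tw(Z,T)$. Taking expectations completes Step 1.

\emph{Step 2: the general case.} There are an integer $j_*$ and semialgebraic functions $0=a_0(z)<\dots<a_{j_*}(z)=1$ such that $w(z,\cdot)$ is monotone on each interval $(a_{j-1}(z),a_j(z))$. The integer $j_*$ can be taken the same for all $z$ and all members, by adding cut points. Fix $j$. Let $(a(z),b(z))$ be the ordered pair $(a_{j-1}(z),a_j(z))$ if $w(z,\cdot)$ is nonincreasing on this interval, and the reversed pair otherwise. Then
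\begin{align*}
w^*(z,v):=w\big(z,a(z)+v(b(z)-a(z))\big)
\end{align*}
is bounded and nonincreasing in $v\in I$. Choose $\sigma^*(z)\in I$ semialgebraically so that \eqref{eq:anchor} holds for $(w^*,\sigma^*)$. Apply Lemma \ref{lem:YG} to the map $(a,b,\sigma^*)$ on $I^{k-1}$ (for $k=1$ there is nothing to do). For each resulting map $\phi$, set
\begin{align*}
\Phi(z,v):=\big(\phi(z),\ a(\phi(z))+v\,(b-a)(\phi(z))\big).
\end{align*}
As $j$ and $\phi$ vary, we obtain a bounded number of uniformly Lipschitz $C^1$ maps whose images cover $I^k$ up to a null set. The Jacobian $\det\nabla\Phi=(\det\nabla\phi)\,(b-a)\circ\phi$ does not depend on $v$. Consequently the weight
\begin{align*}
w_\Phi(z,v):=w^*(\phi(z),v)\,|\det\nabla\Phi(z,v)|
\end{align*}
satisfies the assumptions of Step 1, with the $K$-Lipschitz function $\sigma:=\sigma^*\circ\phi$.

Let $m_\Phi$ be given by Lemma \ref{lem:transfer}, and let $\Lambda_\Phi$ be independent rules for the $m_\Phi$, given by Step 1. Set $\Lambda(u):=\sum_\Phi\Lambda_\Phi(u\circ\Phi)$. By the first formula of Lemma \ref{lem:transfer}, this is a rule for $m$. Each $G\circ\Phi$ is $(\eta/C,r)$-regular, so Step 1 and the second formula of that lemma give \eqref{eq:rule}.
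\end{proof}

The construction involves only semialgebraic choices and integration. Hence the nodes and weights are jointly Borel in the seed, in the parameters of $w$, and in any parameter on which $m$ depends in a Borel way.

\subsection{Algorithm and main result}
We first attach a rule to each polynomial band. Let $P$ be any polynomial of degree at most $p$ in each variable, let $E:=\{y\in I^d,\ |P(y)|\le1\}$, and let $m:E\to[0,1]$ be Borel. The pairs $(E,P|_E)$ form a single semialgebraic family. Lemma \ref{lem:YG} gives maps $\phi$ such that $\phi$ and $P\circ\phi$ are $K$-Lipschitz. Lemma \ref{lem:transfer}, with $w=1$, gives pairs $(w_\phi,m_\phi)$, and Proposition \ref{prop:rule} gives independent rules $\Lambda_\phi$ for them. Then
\begin{align}\label{eq:band}
\Lambda_{P,m}(u):=\sum_\phi\Lambda_\phi(u\circ\phi)
\end{align}
is a rule for $m$ on $E$. It has at most $K_0$ nodes, where $K_0$ depends only on $d$ and $p$.

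\begin{algo}\label{algo:gen}\quad\\
\textbf{Fix} $N$, and the smallest mesh $h$ such that $((p+1)^d+1+K_0)\,n\le N$. If there is none, \textbf{return} $0$.
\begin{enumerate}
\item \textbf{Compute} the surrogate $\tilde f$ and its quantile $q^0:=q_\alpha(\tilde f,X)$.
\item \textbf{Draw} $X_1,\dots,X_n$ independently from $\mu$. \textbf{Set} $\hat\delta:=\max_i|f(X_i)-\tilde f(X_i)|$ and $J:=[q^0-\hat\delta,q^0+\hat\delta]$. If $\hat\delta=0$, \textbf{return} $\hat q:=q^0$.
\item \textbf{For} each cell $Q$, draw independently the rule $\Lambda_Q:=\Lambda_{P,m}$ with
\begin{align*}
P:=(P_Q-q^0)/(2\hat\delta),\qquad m(y):=\rho(x_Q+hy)/\rho_+,
\end{align*}
and evaluate $f_Q$ at its nodes. \textbf{Set}
\begin{align*}
\hat F(t):=\mu(\tilde f<q^0-2\hat\delta)+\rho_+h^d\sum_Q\Lambda_Q(\one_{f_Q\le t}).
\end{align*}
\item \textbf{Return} $\hat q:=q^0-\hat\delta+\lambda\{t\in J,\ \hat F(t)<\alpha\}$.
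\end{enumerate}
\end{algo}

The algorithm makes at most $N$ calls. The weights may be negative, so $\hat F$ need not be monotone, and this is why step (4) returns a length. Step (2) uses the exchangeability argument behind the tolerance limits of Wilks \cite{Wilks}.

\begin{theorem}\label{th:main}
Assume (H1) and (H2), with $s\le p+1$. For every $N\ge1$ and every $\alpha\in(0,1)$, the output of Algorithm \ref{algo:gen} satisfies
\begin{align*}
|\hat q-q|\le CLN^{-\frac sd}\quad\text{almost surely},\qquad\E|\hat q-q|\le CL\,\mathcal R_N .
\end{align*}
The constant $C$ depends only on $d,p,s,\rho_-,\rho_+$. The first bound is also achieved deterministically by stopping after step (1) and returning $q^0$.
\end{theorem}

\subsection{Proof of convergence of the algorithm}
If no mesh is admissible, then $N\le C$ and $\mathcal R_N\ge c$, and the theorem follows from $|q|\le L$. Otherwise $n\asymp N$. By Lemma \ref{lem:interp}, $|q^0-q|\le\delta$ and $\hat\delta\le\delta$ almost surely. Since $\hat q\in J$, we obtain
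\begin{align}\label{eq:sure}
|\hat q-q|\le2\delta\quad\text{almost surely}.
\end{align}
It remains to bound the mean error. Let $\beta:=\mu(|f-\tilde f|>\hat\delta)$. Then $\E\beta$ is the probability that, among $n+1$ independent residuals, the last is strictly the largest. So
\begin{align}\label{eq:beta}
\E\beta\le1/(n+1).
\end{align}
We write $\E'$, $\Pb'$ and $\Var'$ for conditioning on $X_1,\dots,X_n$.

\begin{lem}\label{lem:var}
Suppose that $\hat\delta>0$. For every $t\in J$ and $\eta\in(0,1]$,
\begin{align*}
|\E'\hat F(t)-F(t)|\le\beta,\qquad\Var'\hat F(t)\le\frac C{n\eta}\,\mu\big(|f-t|\le3K\delta\eta^\theta\big).
\end{align*}
\end{lem}

\begin{proof}
Since the rules are unbiased,
\begin{align*}
\E'\hat F(t)=\mu(\tilde f<q^0-2\hat\delta)+\mu(|\tilde f-q^0|\le2\hat\delta,\ f\le t).
\end{align*}
At a point where $|f-\tilde f|\le\hat\delta$, the inequality $\tilde f<q^0-2\hat\delta$ implies $f\le t$, and $\tilde f>q^0+2\hat\delta$ implies $f>t$. This gives the first bound.

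For a cell $Q$ and a map $\phi$ in \eqref{eq:band}, we have $f_Q\circ\phi=q^0+2\hat\delta\,P\circ\phi+e_Q\circ\phi$. By Lemma \ref{lem:interp} and $\hat\delta\le\delta$, this function is $(\eta,r)$-regular with $r:=3K\delta\eta^\theta$. Proposition \ref{prop:rule} and Lemma \ref{lem:transfer} then give
\begin{align*}
\Var'\Lambda_Q(\one_{f_Q\le t})\le\frac C\eta\,\lambda\{y\in I^d,\ |f_Q(y)-t|\le r\}\le\frac C{\eta h^d\rho_-}\,\mu(Q\cap\{|f-t|\le r\}).
\end{align*}
We multiply by $\rho_+^2h^{2d}$ and sum over the cells, whose rules are conditionally independent.
\end{proof}

The variance in Lemma \ref{lem:var} is large only where $F$ is steep. The next lemma exploits this.

\begin{lem}\label{lem:oracle}
For every $\Delta\ge\max(2\beta,1/n)$,
\begin{align*}
\E'|\hat q-q|\le2\ell(\Delta)+C\delta\,(n\Delta)^{-\theta}.
\end{align*}
\end{lem}

\begin{proof}
Let $\bar q$ be the projection of $q$ on $J$. We have $F(q^0+\hat\delta)\ge\mu(\tilde f\le q^0)-\beta\ge\alpha-\beta$. For $t<q^0-\hat\delta$, we have $F(t)\le\mu(\tilde f\le t+\hat\delta)+\beta<\alpha+\beta$. Hence $|F(t)-\alpha|\le\beta$ for all $t$ strictly between $q$ and $\bar q$, and so $|q-\bar q|\le\ell(\Delta)$. If $\hat\delta=0$, then $\hat q=\bar q$ and we are done.

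Suppose that $\hat\delta>0$. Call $t\in J$ misclassified if exactly one of $\hat F(t)<\alpha$ and $F(t)<\alpha$ holds. Since $\bar q=q^0-\hat\delta+\lambda\{t\in J,\ F(t)<\alpha\}$, the error $|\hat q-\bar q|$ is at most the length of the misclassified set. The points with $|F(t)-\alpha|\le\Delta$ contribute at most $\ell(\Delta)$. Every other point lies in one of the intervals
\begin{align*}
\mathcal T_j^\pm:=\{t,\ 2^j\Delta<\pm(F(t)-\alpha)\le2^{j+1}\Delta\},\qquad j\ge0.
\end{align*}
Fix one of them, $\mathcal T=\mathcal T_j^\pm$, and set $\eta_j:=(2^jn\Delta)^{-1}\le1$ and $r_j:=3K\delta\eta_j^\theta$. If $t\in\mathcal T\cap J$ is misclassified, then $|\hat F(t)-\E'\hat F(t)|\ge2^j\Delta-\beta\ge2^{j-1}\Delta$. By Chebyshev's inequality and Lemma \ref{lem:var},
\begin{align*}
\Pb'(t\text{ is misclassified})\le\frac C{2^j\Delta}\,\mu(|f-t|\le r_j).
\end{align*}
Let $\mathcal T'$ be the set of $t$ such that $[t-r_j,t+r_j]$ lies in the interior $\mathcal T^\circ$ of $\mathcal T$. Then $\lambda(\mathcal T\setminus\mathcal T')\le2r_j$. Since $F$ varies by at most $2^j\Delta$ on $\mathcal T$, Fubini's theorem gives
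\begin{align*}
\int_{\mathcal T'}\mu(|f-t|\le r_j)\,dt\le2r_j\,\mu(f\in\mathcal T^\circ)\le2r_j\,2^j\Delta .
\end{align*}
So the misclassified part of $\mathcal T$ has expected length at most $Cr_j$. Finally, $\sum_jr_j\le C\delta(n\Delta)^{-\theta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We must bound the mean error by $CL\min\{h^s,h^{s/2}(nD)^{-\theta/2}\}$. If $h^s(nD)^\theta\le1$, the minimum is $h^s$ and \eqref{eq:sure} suffices.

Suppose that $h^s(nD)^\theta>1$. Since $h^s\le h^\theta$, we get $D>h^{d-1}$. This forces $d\ge2$ and $\bar\alpha>h^d$. Therefore $\delta\le C_0L\bar\alpha^{\theta/d}=C_0L(\bar\alpha/D)^\theta$. Using this when $\Delta>\bar\alpha/2$, and Lemma \ref{lem:iso} otherwise, we find
\begin{align*}
\min(\delta,\ell(\Delta))\le CL(\Delta/D)^\theta\qquad\text{for all }\Delta>0.
\end{align*}
Define $\Delta_0$ by $(n\Delta_0)^{2\theta}=h^s(nD)^\theta$, so that $\Delta_0>1/n$. Lemma \ref{lem:oracle} with $\Delta:=\Delta_0+2\beta$, together with \eqref{eq:sure}, gives
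\begin{align*}
\E'|\hat q-q|\le CL\Big(\frac{\Delta_0+2\beta}D\Big)^\theta+CLh^s(n\Delta_0)^{-\theta}.
\end{align*}
By \eqref{eq:beta} and Jensen's inequality, $\E(\Delta_0+2\beta)^\theta\le(3\Delta_0)^\theta$. Both $(\Delta_0/D)^\theta$ and $h^s(n\Delta_0)^{-\theta}$ equal $h^{s/2}(nD)^{-\theta/2}$, which completes the proof.
\end{proof}

\section{Optimality}\label{sec:opt}

We now prove the lower bounds in \eqref{eq:main}. They hold for every law satisfying (H1), and for adaptive algorithms that know $s$ and $L$. Constants depend only on $d,s,\rho_-,\rho_+$.

By homogeneity, it suffices to build test functions in $\Hs(C)$. Lemma \ref{lem:iso} with $\Delta=0$ shows that $F$ does not equal $\alpha$ on an interval of positive length. Hence $q_{1-\alpha}(-f,X)=-q_\alpha(f,X)$, and we may assume that $\alpha\le1/2$. Then $D=\alpha^{1-1/d}$. We use the standard fact that if $\psi$ is smooth and supported inside a unit cube, then any sum of copies of $h^s\psi(\cdot/h)$ placed in distinct cells lies in $\Hs(C)$.

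\subsection{Randomized algorithms}

\begin{prop}\label{prop:ran}
For all $N\ge1$ and $\alpha\in(0,1)$, we have $e_N^{\rm ran}\ge cL\,\mathcal R_N$.
\end{prop}

The method of random bumps goes back to Bakhvalov \cite{Bakhvalov}. Here the bumps must be sparse, because each one makes $F$ steeper. We place them on a plateau just above the quantile, and we take as many as possible without changing the order of the slope of $F$.

\begin{proof}
Let $\psi(y):=\exp(1-1/(1-9|y|^2))$ for $|y|<1/3$, and $\psi(y):=0$ otherwise. The function $\mathsf v(a):=\lambda(\psi\ge a)$ is positive and $C^1$ on $(0,1)$. Let $x_1,\dots,x_n$ be the centres of the cells, and let $\psi_i(x):=\psi((x-x_i)/h)$. Set $c_0:=2^{-d-2}\rho_-\mathsf v(1/2)$.

\emph{Case 1: $\alpha N\le c_0$.} Choose $h$ with $4N\le n\le2^{d+2}N$. The function $f_i:=-h^s\psi_i$ satisfies $\mu(f_i\le-h^s/2)\ge\rho_-\mathsf v(1/2)/n\ge\alpha$, so its quantile is at most $-h^s/2$. Run the algorithm on the zero function. For some $i$, it misses the support of $\psi_i$ with probability at least $3/4$. On this event it returns the same value for $0$ and for $f_i$. The two mean errors thus add up to at least $3h^s/8\ge c\mathcal R_N$.

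\emph{Case 2: $\alpha N>c_0$ and $s\ge1$.} We use two large constants, fixing first $B\ge1$ and then $A\ge1$. Until they are fixed, $c$ and $C$ do not depend on them. Choose $h$ with $AN\le n\le2^dAN$, and set
\begin{align*}
\gamma_0:=\max(B^2/n,\ Dh^s),\qquad u:=B\sqrt{\gamma_0/n}\le\gamma_0,\qquad\gamma_1:=\gamma_0+u.
\end{align*}
Write $|x|_1$ for the sum of the coordinates of $x\in\Omega$, and let $H(r):=\mu(|x|_1\le r)$. Fix $\kappa\in(0,1/4]$, depending only on $d$ and $\rho_+$, such that $H(d-3\kappa)>1/2$. Since $\alpha n\ge c_0A$, we have
\begin{align*}
B^2/n\le\alpha B^2/(c_0A),\qquad h\le(\alpha/(c_0A))^{1/d},\qquad Dh^s\le\alpha(c_0A)^{-1/d}.
\end{align*}
For $A$ large enough, it follows that $\gamma_0\le\alpha/4$ and $h\le\min(\kappa/d,\alpha^{1/d})$.

\emph{The test functions.} Let $\mathcal I$ index the cells contained in $[1-\kappa/d,1]^d$, so that $cn\le|\mathcal I|\le n$. For $i\in\mathcal I$ and $0\le t\le h^s/2$, set $a_i(t):=\mu\big(h^s(1-2\psi_i)\le t\big)$. By (H1) and the smoothness of $\mathsf v$ on $[1/4,1/2]$,
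\begin{align}\label{eq:bump}
c/n\le a_i(t)\le\rho_+/n,\qquad a_i(t)-a_i(0)\le Cth^{-s}/n .
\end{align}
Thus $S:=\sum_{i\in\mathcal I}a_i(0)$ lies in $[c,1]$. Choose $r$ such that
\begin{align*}
H(r)=\alpha-(\gamma_0+u/2)S\in[\alpha/2,\alpha].
\end{align*}
Then $0<r\le d-3\kappa$. Also $r\le C\alpha^{1/d}$, because $H(r)\ge\rho_-(r/d)^d$. Consequently, for $0\le t\le h^s/2$,
\begin{align}\label{eq:slope}
H(r+t)-H(r)\le\rho_+t\,(r+t)^{d-1}\le CDt .
\end{align}
Fix a smooth function $\chi:\Omega\to[0,1]$ that equals $0$ where $|x|_1\le d-2\kappa$ and $1$ where $|x|_1\ge d-\kappa$. For $\omega\in\{0,1\}^{\mathcal I}$, define
\begin{align*}
f_\omega(x):=(1-\chi(x))(|x|_1-r)+h^s\chi(x)-2h^s\sum_{i\in\mathcal I}\omega_i\psi_i(x).
\end{align*}
Then $f_\omega\in\Hs(C)$. Where $|x|_1\le d-2\kappa$, we have $f_\omega(x)=|x|_1-r$. Elsewhere $|x|_1-r\ge\kappa\ge h^s$, so $f_\omega\ge h^s$ outside the bumps. On the cell $i\in\mathcal I$, we have $f_\omega=h^s(1-2\omega_i\psi_i)$. Therefore the distribution function of $f_\omega(X)$ satisfies
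\begin{align*}
F_\omega(t)=H(r+t)+\sum_{i\in\mathcal I}\omega_ia_i(t),\qquad0\le t\le h^s/2 .
\end{align*}

\emph{Separation of the quantiles.} Under $\Pb_j$, $j\in\{0,1\}$, let the $\omega_i$ be independent Bernoulli variables of parameter $\gamma_j$. Set $\varepsilon:=c_1uh^s/\gamma_0$ with $c_1\le1/2$, so that $\varepsilon\le h^s/2$. We have $\E_1F_\omega(0)=\alpha+uS/2$. By \eqref{eq:bump}, \eqref{eq:slope} and $D\le\gamma_0h^{-s}$,
\begin{align*}
\E_0F_\omega(\varepsilon)\le\alpha-uS/2+C\gamma_0h^{-s}\varepsilon=\alpha-uS/2+Cc_1u\le\alpha-uS/4,
\end{align*}
provided that $c_1$ is small enough, independently of $A$ and $B$. Under either law, $\Var F_\omega(t)\le2\rho_+^2\gamma_0/n=2\rho_+^2u^2/B^2$. By Chebyshev's inequality we can fix $B$ so that $q_\omega:=q_\alpha(f_\omega,X)$ satisfies
\begin{align}\label{eq:sep}
\Pb_1(q_\omega\le0)\ge0.9,\qquad\Pb_0(q_\omega>\varepsilon)\ge0.9 .
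\end{align}

\emph{The two laws cannot be told apart.} Each value of $f_\omega$ depends on at most one coordinate of $\omega$. Reveal that coordinate to the algorithm, and add dummy coordinates if needed, so that exactly $N$ distinct coordinates are read. Under $\Pb_j$, the successive answers are independent Bernoulli variables of parameter $\gamma_j$, independent of the seed. The output $\hat q$ is a function of the seed and of these answers. So the Kullback--Leibler divergence between its two laws is at most
\begin{align*}
\frac{Nu^2}{\gamma_0(1-\gamma_0)}\le\frac{2B^2}A .
\end{align*}
We now fix $A$ large enough for the earlier requirements and for $A\ge100B^2$. By Pinsker's inequality, the total variation distance is then at most $0.1$. Together with \eqref{eq:sep}, this gives
\begin{align*}
\Pb_0(\hat q\le\varepsilon/2,\ q_\omega>\varepsilon)+\Pb_1(\hat q>\varepsilon/2,\ q_\omega\le0)\ge0.7 .
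\end{align*}
Hence, for some $\omega$, the error is at least $\varepsilon/2$ with probability at least $0.35$. Finally,
\begin{align*}
\varepsilon=\frac{c_1Bh^s}{\sqrt{n\gamma_0}}=c_1\min\big\{h^s,\ Bh^{s/2}(nD)^{-1/2}\big\}\ge c\,\mathcal R_N .
\end{align*}

\emph{Case 3: $\alpha N>c_0$ and $s<1$.} Take the functions $f_\omega$ and the number $\varepsilon$ of Case 2 for smoothness $1$. Compose each $f_\omega$ with the increasing $s$-H\"older map $t\mapsto\operatorname{sgn}(t)|t|^s$. The new functions lie in $\Hs(C)$, and their quantiles satisfy \eqref{eq:sep} with $\varepsilon^s$ in place of $\varepsilon$. Each of their values still depends on at most one coordinate of $\omega$. The same argument gives a mean error of at least $c\varepsilon^s$. This concludes the proof, since for $s<1$ the rate $\mathcal R_N$ is the $s$-th power of the rate for smoothness $1$.
\end{proof}

\begin{remark}\label{rem:connected}
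The lower bound on the density in (H1) cannot simply be removed. Let $\mu$ spread mass $\alpha$ uniformly on the left third of $\Omega$, and mass $1-\alpha$ uniformly on the right third. Let $g$ be smooth, equal to $0$ on the left third and to $2$ on the right third. If $\psi_i$ is supported in the left third, then the quantiles of $g$ and $g+h^s\psi_i$ are $0$ and $h^s$. The argument of Case 1 then gives $e_N^{\rm ran}\ge cLN^{-s/d}$. For this law, randomization does not improve the order at any smoothness.
\end{remark}

\subsection{Deterministic algorithms}

\begin{prop}\label{prop:det}
For all $N\ge1$ and $\alpha\in(0,1)$, we have $e_N^{\rm det}\ge cLN^{-s/d}$.
\end{prop}

\begin{proof}
Fix a smooth function $\psi_*:I^d\to[0,1]$ with compact support, such that $\lambda(\psi_*<1)\le1/(4\rho_+)$. Choose $h$ with $4\rho_+N\le n\le2^{d+2}\rho_+N$, and run the algorithm on the zero function. Let $f$ be the sum of the functions $-h^s\psi_*((x-x_Q)/h)$ over the cells $Q$ that were not visited. The algorithm returns the same value for $0$ and for $f$. The visited cells have $\mu$-measure at most $1/4$, so $\mu(f=-h^s)\ge1-\frac14-\frac14\ge\alpha$. The two quantiles are therefore $0$ and $-h^s$, and one of the two errors is at least $h^s/2$.
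\end{proof}

Theorem \ref{th:main} with $p=\lceil s\rceil$, together with Propositions \ref{prop:ran} and \ref{prop:det}, proves \eqref{eq:main}.

\end{document}
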